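# Clique structure of the minimizers of a manifold model for matrices with fixed, rapidly decaying eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A manifold model of Chehab, Oviedo and Raydan seeks a symmetric matrix with prescribed eigenvalues and a prescribed graph by maximizing the sum of the squared entries on the edges. We study its minimizers when the diagonal is free and no nonzero value is preassigned. Fix a penalty parameter $\mu>0$ and any graph with clique number $\omega$. Suppose that the eigenvalues satisfy $0<\lambda_{i+1}\le c\lambda_i/\omega$, where $c>0$ is a small constant depending only on $\mu$. We prove that the second-order critical points of the penalty function coincide with its local minimizers, and we describe all of them. They are block diagonal, and their blocks partition the graph into cliques. Hence, if the graph is connected and not complete, none of them solves the inverse problem, although a solution exists. The Riemannian gradient method with a small fixed step converges to such a matrix from almost every starting point. The required decay is independent of the matrix size, and its order $1/\omega$ is best possible. For bipartite graphs we also find the optimal value for every spectrum, and show that for almost every spectrum each global solution is supported on a maximum matching.

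**Keywords:** inverse eigenvalue problems, Riemannian optimization, penalty methods, Motzkin–Straus theorem, maximal cliques

**AMS Subject Classification:** 15A29, 65F18, 05C50, 05C69, 90C26

## 1 Introduction

Let $\lambda_1\ge\dots\ge\lambda_n$ be real numbers, let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $G$ be a graph on $V=\{1,\dots,n\}$. The inverse eigenvalue problem for $G$ asks for a matrix $A$ in
$$\mathcal M=\{X^\top DX: X\in\mathcal O(n)\}$$
whose graph is $G$. This means that an off-diagonal entry $a_{uv}$ is nonzero exactly when $uv$ is an edge. If the eigenvalues are distinct, a solution exists for every $G$; see, e.g., [2].

Chehab, Oviedo and Raydan [5] treat problems of this kind by optimization over the orthogonal group $\mathcal O(n)$. Let $Q$ and $\bar Q$ be the adjacency matrices of $G$ and of its complement, and let $\circ$ be the Hadamard product. With a free diagonal and no preassigned nonzero values, their model is
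$$\min_{A\in\mathcal M}\ -\|Q\circ A\|_F^2\quad\text{s.t.}\quad \bar Q\circ A=0, \tag{1}$$
and their penalty function is
$$F_\mu(A)=-\|Q\circ A\|_F^2+\mu\|\bar Q\circ A\|_F^2,\qquad \mu>0. \tag{2}$$
The objective is meant to keep the entries on the edges away from zero, and it is noted in [5] that it keeps at least one of them nonzero. The convergence theorems in [5] concern first-order points. One might hope that convergence to local or global minimizers would give more nonzero entries.

We show that this hope fails for every connected graph that is not complete, on an open set of spectra. Let $\omega$ be the clique number, and suppose that $0<\lambda_{i+1}\le c(\mu)\lambda_i/\omega$. Then every second-order critical point of $F_\mu$ arises by removing a maximal clique from $G$, then a maximal clique from what remains, and so on. All entries between different cliques are exactly zero (Theorem 4.2). For bipartite graphs, the global solutions degenerate for almost every spectrum, with no decay assumption (Theorem 5.1). For a star and almost every spectrum, exactly one edge survives, so the guarantee noted in [5] cannot be improved.

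Brás, Krulikovski and Raydan [4] remarked that the objective in (1) cannot guarantee that each desired entry is far from zero, and they proposed a logarithmic model instead. The closest theorems known to us concern the spectrum $(1,0,\dots,0)$. In that case $A=xx^\top$, and with $p_u=x_u^2$, minimizing (2) amounts to maximizing $p^\top(Q+\frac{\mu}{1+\mu}I)p$ on the simplex. This is the regularized form of the Motzkin–Straus program [14]. Its local maximizers correspond to maximal cliques, as proved by Bomze [3] for $\mu=1$; see [9] for general regularizations. Our theorem extends that correspondence to matrices of full rank.

In higher rank, Coutinho, Spier and Zhang [6] bounded $\|Q\circ A\|_F/\|A\|_F$ for positive semidefinite $A$, and showed that the Motzkin–Straus value can be exceeded already in rank two. A Motzkin–Straus inequality for doubly nonnegative matrices appears in [12], and the complexity of quadratic programs on flag manifolds is studied in [15]. To our knowledge, the local minimizers of (2) have not been described for general graphs beyond rank one. A continuity argument from rank one does not suffice for our purpose, since we need exact zeros and a threshold that is uniform in $n$.

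Section 2 derives the optimality conditions. Section 3 shows that one dominant eigenvalue splits off a clique. Section 4 gives the classification and its consequence for the gradient method. Section 5 treats bipartite graphs, Section 6 shows the limits of the hypotheses, and Section 7 contains final remarks.

## 2 Optimality conditions on the manifold

Set $\theta=1+\mu$ and
$$W=I+\theta\bar Q,\qquad U=\mu I+\theta Q,\qquad N=W\circ A,\qquad L=U\circ A=\theta A-N.$$
Write $\|A\|_W^2=\sum_{u,v}W_{uv}a_{uv}^2$, and similarly for $U$. On $\mathcal M$ we have
$$F_\mu(A)=\|A\|_W^2-\|D\|_F^2. \tag{3}$$

For a skew-symmetric matrix $\Omega$, let $A(t)=e^{t\Omega}Ae^{-t\Omega}$ and $H=[\Omega,A]=\Omega A-A\Omega$. At $t=0$, the first derivative of $F_\mu(A(t))$ is $2\operatorname{tr}([A,N]\Omega)$. Half of the second derivative is
$$\|H\|_W^2-\langle H,[\Omega,N]\rangle=\langle H,[\Omega,L]\rangle-\|H\|_U^2. \tag{4}$$
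We call $A$ a *second-order point* if $[A,N]=0$ and (4) is nonnegative for every $\Omega$. Equivalently, the function $X\mapsto F_\mu(X^\top DX)$ has zero Riemannian gradient and positive semidefinite Hessian. Every local minimizer is a second-order point.

For the plane rotation generated by $\Omega=e_ue_w^\top-e_we_u^\top$, the quantities $a_{uz}^2+a_{wz}^2$ (for $z\ne u,w$) and $a_{uu}^2+a_{ww}^2+2a_{uw}^2$ are constant. Therefore
$$F_\mu(A(t))=\text{const}+2(W_{uw}-1)a_{uw}(t)^2+2\sum_{z\ne u,w}(W_{uz}-W_{wz})a_{uz}(t)^2, \tag{5}$$
where $a_{uz}(t)=a_{uz}\cos t+a_{wz}\sin t$ and $a_{uw}(t)=a_{uw}\cos2t+\frac12(a_{ww}-a_{uu})\sin2t$.

Motzkin and Straus argue by moving weight between two nonadjacent vertices. The next lemma allows us to do this while keeping all the eigenvalues fixed. Its test direction comes from rescaling the coordinates and orthonormalizing the eigenvectors again, as in QR flows [7].

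**Lemma 2.1** *Let $A$ be a second-order point, and let $\xi_1,\dots,\xi_n$ be any orthonormal basis with $A\xi_i=\lambda_i\xi_i$ and $L\xi_i=\ell_i\xi_i$.*

*(a) If $\lambda_i>\lambda_j$, then $\ell_i\ge\ell_j$.*

*(b) For $f\in\mathbb R^n$, let $S=\operatorname{diag}(f)$ and $s_{ij}=\xi_i^\top S\xi_j$. Then*
$$\sum_{u,v}U_{uv}a_{uv}^2f_uf_v\le\sum_{i,j}\min(\lambda_i,\lambda_j)(\ell_i+\ell_j)s_{ij}^2. \tag{6}$$

**Proof.** For $\Omega=\xi_i\xi_j^\top-\xi_j\xi_i^\top$, nonnegativity of (4) gives $2(\lambda_i-\lambda_j)(\ell_i-\ell_j)\ge\|H\|_U^2\ge0$. This proves (a).

For (b), take
$$\Omega=\sum_{i,j}\operatorname{sgn}(i-j)s_{ij}\xi_i\xi_j^\top,\qquad M=\sum_{i,j}\min(\lambda_i,\lambda_j)s_{ij}\xi_i\xi_j^\top.$$
In the basis $(\xi_i)$, the entries of $H$ are $|\lambda_i-\lambda_j|s_{ij}$, so $H=SA+AS-2M$. Since $U\circ(SA+AS)=SL+LS$ and $\|M\|_U^2\ge0$,
$$\|H\|_U^2\ge\sum_{u,v}U_{uv}a_{uv}^2(f_u+f_v)^2-4\langle SL+LS,M\rangle.$$
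On the other hand,
$$\langle H,[\Omega,L]\rangle=\sum_{i,j}(\lambda_i-\lambda_j)(\ell_i-\ell_j)s_{ij}^2=\langle[S,A],[S,L]\rangle=\sum_{u,v}U_{uv}a_{uv}^2(f_u-f_v)^2.$$
By (4), the left side of (6) is at most $\langle SL+LS,M\rangle$, which equals the right side. ■

## 3 Splitting caused by a dominant eigenvalue

Throughout this section we assume that
$$\lambda_1>0,\qquad\lambda_n\ge0,\qquad\sum_{i\ge2}\sqrt{\lambda_i}\le\sqrt{\gamma\lambda_1/\omega}. \tag{7}$$
Here $\gamma\in(0,1)$ is sufficiently small in terms of $\mu$ alone. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\mu$. In particular, they do not depend on $n$, $G$ or $\gamma$. We put $\delta=\gamma^{2/3}$.

Let $A$ be a second-order point. By scaling we may take $\lambda_1=1$. Write
$$x=\xi_1,\qquad A=xx^\top+C,\qquad\varepsilon=(\operatorname{tr}C^{1/2})^2.$$
Then $C\succeq0$ and $\|C\|_F\le\operatorname{tr}C\le\varepsilon\le\gamma/\omega$. Let $c_u$ be the norm of row $u$ of $C$, and define $\nu$ by $Nx=\nu x$. We also set
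$$p_u=x_u^2,\qquad r=Wp,\qquad\beta=p^\top\bar Qp,\qquad p(T)=\sum_{u\in T}p_u,\qquad\phi(T)=\sum_{u\in T}p_ur_u.$$

Row $u$ of $Nx=\nu x$ reads $x_u(r_u-\nu)=-\sum_vW_{uv}C_{uv}x_v$. Since $W_{uv}^2\le\theta W_{uv}$, the Cauchy–Schwarz inequality gives
$$|x_u|\,|r_u-\nu|\le\sqrt{\theta r_u}\,c_u. \tag{8}$$
Multiplying by $|x_u|$, summing over $T\subseteq V$ and applying Cauchy–Schwarz again, we obtain
$$|\phi(T)-\nu p(T)|\le\varepsilon\sqrt{\theta\phi(T)}. \tag{9}$$
The Motzkin–Straus theorem [14] states that $p^\top Qp\le1-1/\omega$ for every probability vector $p$. Hence $1/\omega\le\phi(V)\le\theta$. Taking $T=V$ in (9) gives $|\phi(V)-\nu|\le\theta\varepsilon\le\theta\gamma\phi(V)$, and so
$$\|p\|^2+\theta\beta=\phi(V)=(1+O(\gamma))\nu,\qquad0<\nu\le2\theta,\qquad\varepsilon\le2\gamma\nu. \tag{10}$$

We first show that $x$ is concentrated on a clique.

**Proposition 3.1** *There is a maximal clique $K$ such that, with $R=V\setminus K$ and $m=p(R)$, we have $m\lesssim\delta\nu$ and $\beta\lesssim\delta\nu^2$.*

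**Proof.** Every $\ell_i$ is at most $\|L\|_F\le2\theta$. The diagonal of $A$ is nonnegative, so for $i\ge2$,
$$\ell_i=\theta\lambda_i-\xi_i^\top N\xi_i\le\theta\varepsilon+\theta\|\bar Q\circ A\|_F\le\kappa:=\theta(2\varepsilon+\sqrt\beta).$$

Let $u\ne v$ be nonadjacent with $p_up_v>0$, and apply (6) to $f=e_u/p_u-e_v/p_v$. The left side is at least $2\mu$, because $U_{uv}=0$ and $a_{ww}\ge p_w$. On the right side,
$$s_{11}=0,\qquad s_{ij}^2\le2\sum_{w\in\{u,v\}}\frac{\xi_i(w)^2\xi_j(w)^2}{p_w^2}.$$
For the terms with exactly one index equal to 1, use $\ell_i+\ell_j\le4\theta$. For $i,j\ge2$, use $\ell_i+\ell_j\le2\kappa$ and $\min(\lambda_i,\lambda_j)\le\sqrt{\lambda_i\lambda_j}$. The result is
$$2\mu\le\sum_{w\in\{u,v\}}\left[16\theta\frac{C_{ww}}{p_w}+4\kappa\left(\frac{(C^{1/2})_{ww}}{p_w}\right)^2\right].$$
The bracket is less than $\mu$ whenever
$$p_w>\frac{32\theta}{\mu}C_{ww}+\sqrt{\frac{8\kappa}{\mu}}\,(C^{1/2})_{ww}.$$
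The vertices satisfying this inequality are therefore pairwise adjacent. Let $K$ be a maximal clique containing all of them. Summing the reverse inequality over $R$ gives
$$m\lesssim\varepsilon+\sqrt{\kappa\varepsilon}\lesssim\varepsilon+\varepsilon^{1/2}\beta^{1/4}. \tag{11}$$

By (9), $\phi(R)\le\nu m+\frac12\phi(R)+\frac12\theta\varepsilon^2$. Every nonadjacent pair meets $R$, so $\theta\beta\le2\phi(R)$. Hence
$$\beta\lesssim\nu m+\varepsilon^2. \tag{12}$$
Substitution in (11) gives $m\lesssim\varepsilon+\varepsilon^{1/2}(\nu m)^{1/4}$. It follows that $m\lesssim\varepsilon+\varepsilon^{2/3}\nu^{1/3}\lesssim\delta\nu$, by (10). The bound on $\beta$ now follows from (12). ■

Since $K$ is a clique, $\Delta=N_{KK}-\nu I$ is diagonal, with entries $a_{uu}-\nu$.

**Proposition 3.2** *We have $p_u=(1+O(\delta))\nu$ for every $u\in K$, and $\|\Delta\|_F\lesssim\delta\nu$.*

**Proof.** For $u\in K$, write $r_u=p_u+b_u$, where $0\le b_u=\theta(\bar Qp)_u\le\theta m$. If $p_u\ge\nu/10$, then $r_u\le2p_u$, and (8) yields
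$$|p_u-\nu|\le b_u+\sqrt{2\theta}\,c_u\lesssim\delta\nu. \tag{13}$$
Let $w$ maximize $p_w$. By (10) and Proposition 3.1, $p_w\ge\|p\|^2\ge\nu/2>m$. Thus $w\in K$, and (13) applies to $w$.

Suppose that $p_u<\nu/10$ for some $u\in K$. One quarter of the second derivative of (5) at zero is
$$4a_{uw}^2-(a_{uu}-a_{ww})^2+\sum_{z\in R}(W_{uz}-W_{wz})(a_{wz}^2-a_{uz}^2).$$
The sum is at most $2\theta\big((p_u+p_w)m+\varepsilon^2\big)\lesssim\delta\nu^2$. The whole expression is therefore at most
$$p_w(6p_u-p_w)+O(\delta\nu^2)\le\big(-\tfrac25+O(\delta)\big)\nu^2<0,$$
a contradiction. So $p_u\ge\nu/10$ and (13) hold on all of $K$. Moreover,
$$\sum_{u\in K}b_u^2\le\frac{10\theta m}{\nu}\sum_{u\in K}p_ub_u\le\frac{10\theta^2m\beta}{\nu}\lesssim\delta^2\nu^2.$$
Since $\Delta_{uu}=p_u-\nu+C_{uu}$ and $\sum_uc_u^2\le\varepsilon^2$, the first inequality in (13) gives $\|\Delta\|_F\lesssim\delta\nu$. ■

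The first-order condition now turns these estimates into exact zeros.

**Proposition 3.3** *The block $A_{RK}$ is zero.*

**Proof.** Put $Z=A_{RK}$, $Y=N_{RK}$ and $y=x_K$, so that $1/2\le\|y\|^2\le1$. The $(R,K)$ block of $AN=NA$ is
$$\nu Z-Yyy^\top=E,\qquad E:=N_{RR}Z-Z\Delta+YC_{KK}-A_{RR}Y. \tag{14}$$
Each $R\times K$ matrix has a unique decomposition $B=by^\top+B_0$ with $B_0y=0$. Define the norm
$$|B|_*=\sqrt\nu\,\|b\|+\|B_0\|_F.$$
Then $|B|_*\lesssim\|B\|_F$, and $|PB|_*\le\|P\|_F|B|_*$ for every $R\times R$ matrix $P$. Write $Z=\alpha y^\top+Z_0$ and $E=\eta y^\top+E_0$ in this way, and let $\zeta=|Z|_*+\|Y\|_F$.

We have $\|N_{RR}\|_F\le\theta\|A_{RR}\|_F\le\theta(m+\varepsilon)\lesssim\delta\nu$. Proposition 3.2 gives $\|\Delta y\|\le\max_u|y_u|\,\|\Delta\|_F\lesssim\delta\nu^{3/2}$, and hence $\|Z\Delta\|_F\lesssim\delta\nu|Z|_*$. Estimating the four terms of $E$, we get
$$|E|_*\lesssim\delta\nu\zeta. \tag{15}$$

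Equation (14) says that $\nu Z_0=E_0$ and $\nu\alpha-Yy=\eta$. For $v\in R$, let $z_v$ be row $v$ of $Z_0$, and put $h_v=\sum_{u\in K}W_{vu}p_u$. Since $K$ is maximal, $v$ has a non-neighbor in $K$. Thus
$$h_v\ge\theta(1-O(\delta))\nu\ge(1+\mu/2)\nu.$$
By Cauchy–Schwarz, $|(Yy)_v-h_v\alpha_v|\le\sqrt{\theta h_v}\,\|z_v\|$. Consequently
$$(h_v-\nu)|\alpha_v|\le|\eta_v|+\sqrt{\theta h_v}\,\|z_v\|.$$
Since $h_v-\nu\ge\mu h_v/(2+\mu)$, we obtain
$$\sqrt\nu\,|\alpha_v|\le\sqrt{h_v}\,|\alpha_v|\lesssim|\eta_v|/\sqrt\nu+\|z_v\|.$$
Row $v$ of $Y$ has norm at most $\sqrt{\theta h_v}\,|\alpha_v|+\theta\|z_v\|$, so it obeys the same bound. Summing squares over $v$ and using (15),
$$\zeta\lesssim\|\eta\|/\sqrt\nu+\|Z_0\|_F=|E|_*/\nu\lesssim\delta\zeta.$$
For small $\gamma$, this forces $\zeta=0$. ■

**Theorem 3.4** *For every $\mu>0$ there is $\gamma(\mu)\in(0,1)$ with the following property. For every graph $G$ and every spectrum satisfying (7) with $\gamma=\gamma(\mu)$, each second-order point of $F_\mu$ is a direct sum $A=A_K\oplus A_R$, where*

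1. *$K$ is a maximal clique and $R=V\setminus K$;*
2. *$A_K$ has constant diagonal, and its eigenvalues are $\lambda_1$ and the $|K|-1$ smallest prescribed eigenvalues;*
3. *$A_R$ is a second-order point for the induced graph $G[R]$ and the remaining eigenvalues.*

*Moreover, $A_K$ has no zero entry.*

**Proof.** Proposition 3.3 gives the direct sum. Since $F_\mu$ is additive over direct sums, item 3 follows by restricting $\Omega$ to $R\times R$.

The eigenvalue $\lambda_1=1$ is simple and $y\ne0$, so $x$ vanishes on $R$. Then $Nx=\nu x$ gives $\Delta y=0$. As $y$ has no zero entry, $\Delta=0$. Also $|a_{uv}|\ge\sqrt{p_up_v}-\varepsilon>0$ for $u,v\in K$.

Finally, $L=(\theta A_K-\nu I)\oplus(U_{RR}\circ C_{RR})$. Choose the basis in Lemma 2.1 so that each vector is supported on one block. If $\xi_j$ is supported on $K$ with $j\ne1$, and $\xi_i$ is supported on $R$, then
$$\ell_j\le\theta\varepsilon-\nu<-\theta\varepsilon\le\ell_i.$$
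Lemma 2.1(a) gives $\lambda_j\le\lambda_i$, which completes item 2. ■

## 4 Classification and convergence analysis

We begin with a converse of Theorem 3.4, for which we decrease $\gamma(\mu)$ if necessary.

**Proposition 4.1** *Assume (7) and that the eigenvalues are distinct. Let $A=A_K\oplus A_R\in\mathcal M$ satisfy items 1 and 2 of Theorem 3.4, and let $A_R$ be a local minimizer for $G[R]$. Then $A$ is a local minimizer of $F_\mu$.*

**Proof.** Normalize $\lambda_1=1$ and define $\varepsilon$ as before. Let $\nu$ be the diagonal value of $A_K$, and let $y$ be its unit eigenvector for the eigenvalue 1. Then $\nu\ge1/\omega$, so $\varepsilon\le\gamma\nu$ and $y_u^2\ge\nu-\varepsilon\ge(1-\gamma)\nu$. We have $N=\nu I\oplus N_{RR}$, where $N_{RR}$ commutes with $A_R$ and has eigenvalues $\nu_i$ with $|\nu_i|\le\theta\varepsilon$.

Let $\Omega\ne0$ be skew-symmetric with zero diagonal blocks. Write $H_{RK}=\alpha y^\top+Z_0$ with $Z_0y=0$. This block is nonzero, because $A_K$ and $A_R$ have no common eigenvalue. Let $\hat H_{ij}$ be its entries in a common eigenbasis of $A$ and $N$, with $i$ belonging to the block $R$ and $j$ to the block $K$. Half of (4) equals
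$$\sum_{v\in R,\,u\in K}W_{vu}H_{vu}^2-\sum_{i,j}\frac{\nu-\nu_i}{\lambda_j-\lambda_i}\hat H_{ij}^2. \tag{16}$$
For $j=1$, the quotient is at most $(1+O(\gamma))\nu$. For $j\ne1$ we have $-\varepsilon\le\lambda_j-\lambda_i<0$, so it is at most $-1/(2\gamma)$.

In the first sum, use $(a+b)^2\ge(1-t)a^2-b^2/t$ with $t=\mu/(2\theta)$, and recall that each $v\in R$ has a non-neighbor in $K$. Then (16) is at least
$$\Big(\frac\mu2-O(\gamma)\Big)\nu\|\alpha\|^2+\Big(\frac1{2\gamma}-\frac{2\theta^2}\mu\Big)\|Z_0\|_F^2>0.$$

Now consider the map $(B_K,B_R,\Omega)\mapsto e^\Omega(B_K\oplus B_R)e^{-\Omega}$, where $B_K$ and $B_R$ are isospectral to $A_K$ and $A_R$, and $\Omega$ has zero diagonal blocks. It is a submersion into $\mathcal M$ at $(A_K,A_R,0)$. Its composition with $F_\mu$ is even in $\Omega$, as conjugation by $I\oplus(-I)$ shows. By the estimate above and continuity, it is also convex in $\Omega$ near that point. Hence it is locally at least $F_\mu(B_K\oplus B_R)$.

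This last value is at least $F_\mu(A)$. Indeed, $A_R$ is a local minimizer, and a constant diagonal minimizes $\sum_{u\in K}(B_K)_{uu}^2$ for a given trace. ■

Call an ordered partition $(K_1,\dots,K_s)$ of $V$ *greedy* if each $K_j$ is a maximal clique of $G[K_j\cup\dots\cup K_s]$. A *clique-block matrix* is a direct sum $A_1\oplus\dots\oplus A_s$ over a greedy partition such that, for each $j$,

- $A_j$ has constant diagonal;
- the eigenvalues of $A_j$ are $\lambda_j$ and the $|K_j|-1$ smallest eigenvalues not used by earlier blocks.

Every greedy partition carries such matrices, since each real symmetric matrix is orthogonally similar to one with constant diagonal [8].

**Theorem 4.2** *Let $\mu>0$, let $G$ be any graph, and assume that*
$$0<\lambda_{i+1}\le\frac{\gamma(\mu)}{4\omega}\,\lambda_i\qquad(1\le i<n). \tag{17}$$
*For $A\in\mathcal M$, the following are equivalent:*

*(a) $A$ is a second-order point of $F_\mu$;*

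*(b) $A$ is a local minimizer of $F_\mu$;*

*(c) $A$ is a clique-block matrix.*

*The global minimizers of $F_\mu$ coincide with the global solutions of (1). They are the clique-block matrices for which $(|K_1|,|K_2|,\dots)$ is lexicographically largest.*

**Proof.** The case $n=1$ is trivial. Put $\rho=\gamma/(4\omega)\le1/4$. Then $\sum_{i\ge2}\sqrt{\lambda_i}\le2\sqrt{\rho\lambda_1}$, which is (7). After a block on $K$ is removed, the remaining eigenvalues are $\lambda_2,\dots,\lambda_{n-|K|+1}$, and they satisfy (17) for $G[R]$. By induction, Theorem 3.4 gives (a) ⇒ (c), and Proposition 4.1 gives (c) ⇒ (b). The implication (b) ⇒ (a) always holds.

In particular, all global minimizers of $F_\mu$ are feasible for (1). The two objectives agree on the feasible set, so the two problems have the same global solutions.

By (3), it remains to compare the values $\sum_j(\operatorname{tr}A_j)^2/|K_j|$, which depend only on the sequence of sizes. Suppose that two sequences first differ at position $j$, with sizes $k>k'$. Their earlier terms agree. Since
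$$t:=\sum_{i>j}\lambda_i/\lambda_j\le\frac{\rho}{1-\rho}\le\frac1{3k},$$
the remaining terms of the first sequence sum to at most
$$\lambda_j^2\Big(\frac{(1+t)^2}k+t^2\Big)<\lambda_j^2\Big(\frac1k+\frac1{k^2}\Big)<\frac{\lambda_j^2}{k'}.$$
The $j$-th term of the second sequence is at least $\lambda_j^2/k'$, so the first sequence has the smaller value. ■

**Remark 4.3** A clique-block matrix has at most $(\omega-1)n/2$ edges in its graph. If $G$ is connected and not complete, that graph is never $G$. Under (17), the first block of a global solution exhibits a maximum clique. Taking $\lambda_i=(bn)^{n-i}$ for a fixed integer $b\ge4/\gamma(1)$ shows that finding the zero pattern of a global solution of (1) is NP-hard, even for distinct integer eigenvalues. Finally, $F_\mu(A+tI)=F_\mu(A)$, so (7) and (17) need only hold after a common shift of the eigenvalues.

We now apply the classification to the gradient method. Let $\widehat F(X)=F_\mu(X^\top DX)$, and let $\mathcal R$ be a smooth retraction on $\mathcal O(n)$, such as the QR or the Cayley retraction.

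**Corollary 4.4** *Assume (17). For every sufficiently small fixed step $\tau>0$ and almost every $X_0\in\mathcal O(n)$, the iteration*
$$X_{k+1}=g(X_k),\qquad g(X)=\mathcal R_X\big(-\tau\operatorname{grad}\widehat F(X)\big),$$
*converges to a point $X_*$ such that $X_*^\top DX_*$ is a clique-block matrix. This matrix is also a local minimizer of $F_{\mu'}$ for every $\mu'\ge\mu$.*

**Proof.** By compactness and Taylor's formula, for small $\tau$ the differential of $g$ is everywhere invertible, and
$$\widehat F(g(X))\le\widehat F(X)-\tfrac\tau2\|\operatorname{grad}\widehat F(X)\|_F^2,\qquad\|g(X)-X\|_F\le2\tau\|\operatorname{grad}\widehat F(X)\|_F.$$

Convergence follows by the standard argument of [1]. Let $d_k=\widehat F(X_k)-\lim_j\widehat F(X_j)$. Since $\widehat F$ is analytic on a compact manifold, the Łojasiewicz inequality gives $a\in(0,1)$ and $c>0$ such that $d_k^{1-a}\le c\|\operatorname{grad}\widehat F(X_k)\|_F$ for large $k$. Therefore $\|X_{k+1}-X_k\|_F\le(4c/a)(d_k^a-d_{k+1}^a)$, and $X_k$ converges to a critical point.

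At a critical point, the differential of $g$ is $I-\tau\operatorname{Hess}\widehat F$. It has an eigenvalue larger than 1 unless the point is a second-order point. By [10, Theorem 2], for a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points that converge to such unstable fixed points form a null set. Theorem 4.2 now gives the first claim. The second holds because $F_{\mu'}\ge F_\mu$, with equality at feasible matrices. ■

## 5 Bipartite patterns

For bipartite graphs, which include all trees, the global solutions can be described without any decay assumption. Let $q$ be the size of a maximum matching. For $1\le i\le q$, put
$$d_i=\tfrac12(\lambda_i-\lambda_{n+1-i}),\qquad t_i=\tfrac12(\lambda_i+\lambda_{n+1-i}).$$
We use the trace inequality $\langle A,B\rangle\le\sum_i\lambda_i(A)\lambda_i(B)$ for symmetric matrices with decreasingly ordered eigenvalues. Equality holds only if one orthogonal matrix diagonalizes both in that order [16]. The bound on the value below is closely related to known inequalities for off-diagonal blocks [11]; our interest is in the case of equality.

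**Theorem 5.1** *Let $G$ be bipartite and $\mu>0$. For every spectrum, problem (1) and the function $F_\mu$ have the same global minimizers, with value $-2\sum_{i\le q}d_i^2$. Suppose also that the eigenvalues are distinct and that $t_1,\dots,t_q,\lambda_{q+1},\dots,\lambda_{n-q}$ are distinct. Then the graph of every global minimizer is a maximum matching of $G$, possibly with isolated vertices.*

**Proof.** Let $A\in\mathcal M$ and $B=Q\circ A$. A nonzero minor of order $k$ in the off-diagonal block of $B$ yields a matching of size $k$. Thus the eigenvalues of $B$ are $\pm\sigma_1,\dots,\pm\sigma_q$ and zeros, with $\sigma_1\ge\dots\ge\sigma_q\ge0$. The trace inequality gives
$$2\|\sigma\|^2=\|B\|_F^2=\langle B,A\rangle\le2\sum_i\sigma_id_i\le2\|\sigma\|\,\|d\|.$$
Hence $F_\mu(A)\ge-2\|d\|^2$. This value is attained by placing the blocks $\begin{pmatrix}t_i&d_i\\d_i&t_i\end{pmatrix}$ on a maximum matching and the middle eigenvalues on the other vertices.

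At a minimizer we therefore have $\bar Q\circ A=0$, $\sigma=d$, and equality in the trace inequality. So $A-B$ is diagonal and commutes with $B$. Its entries are $t_1,\dots,t_q$, each twice, and $\lambda_{q+1},\dots,\lambda_{n-q}$.

Commutation means that $(a_{uu}-a_{vv})B_{uv}=0$. Under the additional assumptions, no diagonal value occurs more than twice, so the edges of the graph of $A$ form a matching. There are $q$ of them, because $B$ has rank $2q$. ■

For complete bipartite graphs, the degeneration extends to all second-order points.

**Proposition 5.2** *Let $G$ be complete bipartite and $\mu>0$. If the sums $\lambda_i+\lambda_j$, $i\le j$, are distinct, then every second-order point of $F_\mu$ is supported on the diagonal and a matching of $G$.*

**Proof.** For nonadjacent $u\ne w$, the sum in (5) vanishes. What remains is a constant plus $2\mu a_{uw}(t)^2$, where $a_{uw}(t)$ is a sinusoid. The second-order conditions force $a_{uw}=0$. Thus $N$ is the diagonal part of $A$, and $[A,N]=0$ makes the diagonal constant on each connected component of the graph of $A$.

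Each component is bipartite, so its spectrum is symmetric about that constant. A component with at least three vertices would produce two equal sums. ■

## 6 Examples

By (3) and Cauchy–Schwarz, a feasible matrix with constant diagonal is a global minimizer of (1) and of every $F_\mu$. All three examples use this fact.

Our first example shows that the order $1/\omega$ is optimal. Let $\omega\ge2$ and $n=\omega+1$, and let $G$ be the complete graph with the edge $\{1,2\}$ removed. Consider the Gram matrix of
$$g_1=\frac{e_1+e_2}{\sqrt2},\qquad g_2=\frac{e_1-e_2}{\sqrt2},\qquad g_3=\dots=g_n=e_1.$$
It has unit diagonal, graph $G$, and spectrum $(\omega,1,0,\dots,0)$. It is thus a global minimizer that does not split, although (7) holds with $\gamma=1$.

Now fix any $\rho>1/\omega$. For $j=3,\dots,n$ in turn, replace $g_j$ by $e_1\cos\varphi_j+e_j\sin\varphi_j$, with $\varphi_j>0$ sufficiently small. Each step preserves the diagonal and the graph, and raises the rank by one. The new eigenvalue, and the change in the earlier ones, can be made as small as we wish. We end with a global minimizer that has graph $G$ and satisfies $0<\lambda_{i+1}\le\rho\lambda_i$ for all $i$. Hence the factor $\gamma(\mu)/4$ in (17) cannot be replaced by any number greater than 1.

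Our second example shows that a condition on $\lambda_2/\lambda_1$ and $\omega$ alone cannot replace (7). For arbitrarily large $d$, there are connected triangle-free $d$-regular graphs whose adjacency eigenvalues other than $d$ have modulus at most $2\sqrt{d-1}$ [13]. The positive semidefinite matrix $Q+2\sqrt{d-1}\,I$ is a global minimizer with graph $G$. Here $\omega=2$ and $\lambda_2/\lambda_1\le4/\sqrt d$.

Finally, the first experiment in [5] uses the path and the spectrum of $\operatorname{tridiag}(-1,2,-1)$. This spectrum is exceptional for Theorem 5.1, since every $t_i$ equals 2. The optimal value is $-2(n-1)$, that is, $-6$, $-12$ and $-18$ for $n=4,7,10$. The best values in [5, Table 1] are $-5.65$, $-8.73$ and $-11.2$. The reported matrices solve the inverse problem, but they are not global solutions of the model.

## 7 Concluding Remarks

For geometrically decaying eigenvalues as in (17), we have determined every local minimizer of the penalty function on every graph. In this regime, strengthening the convergence theory of [5] to second-order points of the penalty function, or to global solutions of the model, would guarantee the wrong graph whenever $G$ is connected and not complete. A general guarantee of nonzero entries therefore requires a change of model, such as the logarithmic term or the bounds used in [4].

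We have not optimized $\gamma(\mu)$, and we do not know whether it can be chosen independently of $\mu$ for $\mu\ge1$. For the constrained problem (1), we have classified only the global solutions. Corollary 4.4 concerns fixed steps, and does not cover the non-monotone line search or the alternating schemes of [5]. It would also be interesting to know whether (7) can be weakened to $\sum_{i\ge2}\lambda_i\le\gamma\lambda_1/\omega$.
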